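# Optimal translational-rotational dictionaries with a single generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one function on the plane whose lattice translates, rotated by the multiples of an angle $2\pi/N$, form an orthonormal basis of the images band-limited to a disc. To do so we cut the disc into $N$ rotated copies of a set that tiles the plane by a lattice. The generator can be chosen with $\int|x|^{2s}|\phi|^2<\infty$ for any prescribed $s<1/2$, while $s=1/2$ is impossible. Bases of this kind solve the quadratic approximation problem for images shown in arbitrary position and orientation: they attain the least error among all subspaces of the same mean dimension, which crystallographic dictionaries never do. Apart from a Diophantine condition for three angles, we show that finitely generated bases of this kind exist exactly when the lattice and the rotation are *not* crystallographic. One generator suffices in every dimension.

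## 1. Introduction

This paper asks how well a dataset of images can be approximated by translated and rotated copies of a few generators, when the lattice and the angle may be chosen as well as the generators.

Barbieri, Cabrelli, Hernández and Molter [2, 3], building on [1], found the optimal generators for a fixed crystallographic group. In [4] they studied band-limited generators and the role of the lattice. These works require the rotations to preserve the lattice, whereas an object in an image may appear at any position and angle. If the data are augmented by all rigid motions, the best subspace of a given mean dimension is a Paley–Wiener space $PW_D$ with $D$ radial. It is the space of a disc whenever the averaged power spectrum is radially decreasing. No crystallographic dictionary of the same density attains this optimum (Proposition 2.3).

Irregular translations of the reproducing kernel do not give a basis either. A ball has no orthogonal basis of exponentials [9, 13], and Wan [20] and Ortega-Cerdà [18] recently showed that it has no Riesz basis of exponentials.

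We show that the optimum is attained once the rotation is allowed to move the lattice.

* **One localized generator** (Theorem 5.1). For every $s<1/2$, the Paley–Wiener space of a disc has an orthonormal basis of lattice translates and $N$-fold rotations of one real, even function $\phi$ with $\int|x|^{2s}|\phi|^2<\infty$. This is the range of $s$ enjoyed by the sinc function, and it cannot be enlarged with any finite number of generators.
* **The crystallographic restriction is reversed** (Corollary 3.5). For the square lattice, such a basis with finitely many generators exists if and only if $N\notin\{1,2,4\}$. If $N\notin\{1,2,3,4,6\}$, a lattice of any shape can be used.
* **Every dataset and every dimension** (Corollary 3.6). At any prescribed density, some orthonormal dictionary with one generator is optimal among all subspaces, invariant or not.

The underlying geometric problem is to find a common fundamental domain for a lattice acting on the plane and a rotation group acting on a disc. The closest earlier result we know is the bounded common fundamental domain of two lattices due to Grepstad and Kolountzakis [11].

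Our methods owe much to circle squaring. Discrepancy estimates were introduced there by Laczkovich [14], measurable matchings by Grabowski, Máthé and Pikhurko [10], and flows and algebraic translation vectors by Marks and Unger [15, 16]. Máthé, Noel and Pikhurko [17] obtained pieces with boundaries of dimension at most $1.987$. In those results a piece may be moved by a long word in the generators. Here it may undergo only one rotation and one lattice translation, and its boundary must have dimension close to $1$. We meet both constraints with a geometric version of the absorbing method of Rödl, Ruciński and Szemerédi [19].

Section 2 states the approximation problem and its obstructions. Section 3 determines the admissible symmetries, using Fourier analysis and a matching theorem of Bowen, Kun and Sabok [6]. Section 4 constructs integer flows with small boundary, and Section 5 constructs the localized generator. Sections 4 and 5 are elementary and independent of Section 3.

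## 2. The approximation problem

### 2.1 Dictionaries and tiles

We work in $\mathbb R^n$, $n\ge2$, with $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. Identities between sets or functions hold almost everywhere. Write $T_xf=f(\cdot-x)$ and $\mathsf R_gf=f(g^{-1}\cdot)$. A lattice $\Lambda$, a finite group $G\subset SO(n)$ and generators $\Phi=\{\phi_1,\dots,\phi_\kappa\}\subset L^2(\mathbb R^n)$ define the *dictionary*
$$\mathcal D(\Phi)=\{\mathsf R_gT_\lambda\phi_j:\ g\in G,\ \lambda\in\Lambda,\ 1\le j\le\kappa\},$$
of *density* $\kappa|G|/\operatorname{covol}\Lambda$. The pair $(\Lambda,G)$ is *crystallographic* if it generates a discrete group of motions. In the plane, $C_N$ is the group of $N$-th roots of unity.

A *radial set* is a nonempty finite union $D$ of shells $\{a<|\xi|<b\}$, $0\le a<b<\infty$. The space $PW_D=\{f\in L^2:\widehat f=0\text{ off }D\}$ is invariant under all rigid motions. Let $L$ be the dual lattice of $\Lambda$. An *$L$-tile* is a measurable set whose $L$-translates partition $\mathbb R^n$.

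**Lemma 2.1.** *Let $\Omega_1,\dots,\Omega_\kappa$ be $L$-tiles such that the sets $g\Omega_j$ partition $D$, and let $\widehat\phi_j=|\Omega_j|^{-1/2}1_{\Omega_j}$. Then $\mathcal D(\Phi)$ is an orthonormal basis of $PW_D$, of density $|D|$.*

*Proof.* By Fourier series, $\{T_\lambda\phi_j\}_\lambda$ is an orthonormal basis of $PW_{\Omega_j}$. Rotate and take the orthogonal sum. $\square$

### 2.2 Best approximation

Let $f_1,\dots,f_m\in L^2(\mathbb R^n)$ be nonzero and compactly supported, and let $B_t$ be the ball of radius $t$ about the origin. For a closed subspace $V$ with orthonormal basis $\{v_j\}$, define its *mean dimension* and its *error* by
$$\limsup_{t\to\infty}\frac1{|B_t|}\sum_j\int_{B_t}|v_j|^2,$$
$$\mathcal E(V)=\liminf_{t\to\infty}\frac1{|B_t|}\int_{B_t}\int_{SO(n)}\sum_i\|(I-\mathbb P_V)T_x\mathsf R_gf_i\|^2\,dg\,dx .$$

The function $\mathsf S(\xi)=\int\sum_i|\widehat f_i(g\xi)|^2dg$ is radial, real analytic, nonzero and vanishes at infinity. Hence for each $\nu>0$ there is $\tau>0$ such that $D_\nu=\{\mathsf S>\tau\}$ is a radial set of measure $\nu$.

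**Proposition 2.2.** *If $V$ has mean dimension at most $\nu$, then $\mathcal E(V)\ge\int_{\mathbb R^n\setminus D_\nu}\mathsf S$. The space $PW_{D_\nu}$ has mean dimension $\nu$ and gives equality.*

*Proof.* Let the data be supported in $B_a$, and put $B=B_{t+a}$ and $\mu_t=|B|^{-1}\sum_j|\widehat{1_Bv_j}|^2$. Bessel's inequality gives $0\le\mu_t\le1$, and Plancherel's identity gives $\limsup\int\mu_t\le\nu$. Moreover
$$\int_{B_t}\!\int\sum_i\|\mathbb P_VT_x\mathsf R_gf_i\|^2\le\int_{\mathbb R^n}\!\int\sum_i\|\mathbb P_V1_BT_x\mathsf R_gf_i\|^2=|B|\int\mathsf S\mu_t .$$
Since $\int\mathsf S\mu_t\le\int_{D_\nu}\mathsf S+\tau(\int\mu_t-\nu)$, the bound follows. The assertions about $PW_{D_\nu}$ are immediate. $\square$

Our problem is to realize this optimum by an orthonormal dictionary. There are two obstructions.

**Proposition 2.3.** *Let $D$ be a radial set.*

*i) If $(\Lambda,G)$ is crystallographic, no $\mathcal D(\Phi)$ is a Riesz basis of $PW_D$. Nor does the closed span of any $\mathcal D(\Phi)$ of density at most $\nu$ attain the bound of Proposition 2.2.*

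*ii) For any $(\Lambda,G)$, if $\mathcal D(\Phi)$ is an orthonormal basis of $PW_D$, then $\int|x||\phi_j|^2=\infty$ for some $j$.*

*Proof.* i) The dictionary consists of the translates of finitely many functions, say $k$, along the lattice $\Lambda_0=\bigcap_gg\Lambda$. Its closed span $V$ has a spectral function $0\le\mu\le1$ with the following properties [7]. The mean over $x$ of $\|\mathbb P_VT_xf\|^2$ is $\int|\widehat f|^2\mu$. Also $\sum_{\ell\in\Lambda_0^*}\mu(\xi+\ell)\le k$, with equality for a Riesz basis.

In particular $\int\mu$ is at most the density. Either situation in i) would therefore force $\mu=1_D$ (with $D=D_\nu$ in the second) and $\sum_\ell1_D(\xi+\ell)=k$. But this sum jumps by one across a generic point of the outer sphere of $D$.

ii) Averaging Parseval's identity for $T_xf$ over $x$ gives $\sum_{g,j}|\widehat\phi_j(g^{-1}\xi)|^2=\operatorname{covol}(\Lambda)1_D(\xi)$. So the $\widehat\phi_j$ are bounded. Now $H^{1/2}\cap L^\infty$ is an algebra closed under conjugation, and $1_D\notin H^{1/2}$. $\square$

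### 2.3 Words and algebraic integers

We will use three standard facts.

First, if $\gamma=\beta_1+\dots+\beta_k$ has partial sums $p_i$, with $p_0=0$, then
$$(T_\gamma-1)u=\sum_i(T_{\beta_i}-1)T_{p_{i-1}}u,\qquad T_{-\beta}-1=-(T_\beta-1)T_{-\beta}.\tag{2.1}$$

Second, by the Steinitz lemma [12], the $\beta_i$ can be ordered so that $|p_i|\le C_n(|\gamma|+\max_j|\beta_j|)$.

Third, let $\eta$ be a real algebraic integer of degree $m\ge2$. The *length* of $\sum_{j<m}a_j\eta^j\in\mathbb Z[\eta]$ is $\sum|a_j|$. A nonzero element $x$ of length at most $R$ has nonzero integer norm, so
$$|x|\ge cR^{1-m}.\tag{2.2}$$
For an integer $R\ge2$, let $S_R$ be the set of fractional parts of $\sum_{j=1}^{m-1}a_j\eta^j$ with $1\le a_j\le R$. It has $R^{m-1}$ elements. These elements, and the smallest gap $\theta_R$ between them, have length at most $CR$, and
$$cR^{1-m}\le\theta_R\le2R^{1-m}.\tag{2.3}$$

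## 3. Fourier analysis of non-crystallographic symmetry

### 3.1 Bounded flows

Let $L$ have basis $b_1,\dots,b_n$, let $H\subset SO(n)$ be finite, and put $\mathcal A=\{hb_i:h\in H,\ i\le n\}$. Write $\|t\|=\operatorname{dist}(t,\mathbb Z)$ and $Pu=\sum_{\ell\in L}T_\ell u$.

**Definition 3.1.** The pair $(L,H)$ is *Diophantine* if $\sum_hhL$ has rank at least $n+2$ and, for some $c>0$ and $1\le a<\frac{2n}{n+1}$,
$$\max_{\alpha\in\mathcal A}\|k\cdot\alpha\|\ge c|k|^{-a}\qquad(k\in L^*\setminus\{0\}).$$

**Lemma 3.2.** *Suppose $\sum_hhL$ contains $\mathbb Z[\eta]v_1+\dots+\mathbb Z[\eta]v_n$, where $\eta$ is a real irrational algebraic integer and the $v_i$ span $\mathbb R^n$. Then $(L,H)$ is Diophantine.*

*Proof.* The rank is at least $2n$. Given $k$, choose $i$ with $|k\cdot v_i|\ge c|k|$. By (2.3) there is $R\le C|k|$ with $c'\le\theta_R|k\cdot v_i|\le\frac12$. Since $\theta_Rv_i$ is a sum of at most $CR$ elements of $\pm\mathcal A$, the condition holds with $a=1$. $\square$

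The next lemma follows the scheme of [14, 15].

**Lemma 3.3.** *Let $(L,H)$ be Diophantine and $D$ radial. For large $r$ there are $L$-periodic real functions $F_\alpha$ with $\|F_\alpha\|_\infty\le Cr^{n-1}$ and*
$$e:=P1_{rD}-\frac{|rD|}{\operatorname{covol}L}=\sum_{\alpha\in\mathcal A}(T_\alpha-1)F_\alpha .$$

*Proof.* By linearity we may assume $rD=B_r$. Consider the averaging operators
$$A_R=\prod_{\alpha\in\mathcal A}\Big(\frac1R\sum_{j=0}^{R-1}T_{j\alpha}\Big)^{n+2}.$$
For $0<\delta\le1$, bound $1_{B_r}$ above and below by mollifications of $1_{B_{r\pm\delta}}$ at scale $\delta$. Poisson summation and the estimate $|\widehat{1_{B_r}}(k)|\le Cr^{(n-1)/2}|k|^{-(n+1)/2}$ give
$$\|A_Re\|_\infty\le Cr^{n-1}\Big(\delta+\sum_{k\in L^*\setminus0}\frac{|k|^{-(n+1)/2}}{(1+\delta|k|)^n}\prod_\alpha(1+R\|k\cdot\alpha\|)^{-n-2}\Big).$$

Sort the $k$ into classes indexed by $z\in\mathbb Z^{\mathcal A}$, where $z_\alpha$ is the integer part of $R$ times the representative of $k\cdot\alpha$ in $[-\frac12,\frac12)$. Put $Y=R^{1/a}$. By Definition 3.1, each class is $cY$-separated and its elements satisfy $|k|\ge cY/(1+|z|)$. Treat the point nearest the origin separately and compare the others with an integral. This gives
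$$\sum_{k\text{ in class }z}\frac{|k|^{-(n+1)/2}}{(1+\delta|k|)^n}\le C\Big(\frac{1+|z|}Y\Big)^{(n+1)/2}+CY^{-n}\delta^{-(n-1)/2}.$$
For $\delta=Y^{-2n/(n+1)}$ the right side is at most $C\delta(1+|z|)^{(n+1)/2}$, which is summable against $\prod(1+|z_\alpha|)^{-n-2}$. Therefore $\|A_Re\|_\infty\le Cr^{n-1}R^{-1-\varepsilon}$ for some $\varepsilon>0$.

Now $e=\sum_{j\ge0}(A_{2^j}-A_{2^{j+1}})e$. The operator $A_{2R}$ is $A_R$ composed with an average of translations by words of length at most $CR$. By (2.1), the term with $R=2^j$ has the required form, with coefficients bounded by $Cr^{n-1}R^{-\varepsilon}$. Sum over $j$. $\square$

### 3.2 Admissible lattices and rotations

A *graphing* is a Borel graph on a standard probability space whose edges are given by countably many measure preserving partial bijections. It is *hyperfinite* if, off a null set, its connectivity relation is an increasing union of Borel equivalence relations with finite classes. We use the following result.

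**Theorem** (Bowen, Kun and Sabok [6, Theorem 1.1]). *A hyperfinite bipartite graphing with one-ended components has a measurable perfect matching, provided it carries positive measurable edge weights that sum to $1$ at each vertex.*

**Theorem 3.4.** *Let $(L,H)$ be Diophantine and $D$ radial. There is $K$ with the following property. For every finite group $G\supset H$ of rotations and every $\kappa$ with $\kappa|G|\ge K$, there are tiles $\Omega_1,\dots,\Omega_\kappa$ of a dilate of $L$ such that the sets $g\Omega_j$ partition $D$.*

*Proof.* We dilate $D$ instead of $L$. Let $D'=rD$ have measure $\kappa|G|\operatorname{covol}L$. Then $r$ is large when $K$ is large, and $D'$ contains a ball $B$ of radius $cr$.

*A fractional solution.* Let $W$ be a union of $q\ge c'r^n$ fundamental cells of $L$ in the middle half of $B$. For each $\alpha\in\mathcal A$ fix $h_\alpha\in H$ with $h_\alpha^{-1}\alpha\in L$. With the functions of Lemma 3.3, put
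$$v_\alpha=(T_\alpha-1)(1_WF_\alpha/q),\qquad f=1_{D'}-\sum_\alpha(v_\alpha-v_\alpha\circ h_\alpha).$$
We have $Pv_\alpha=(T_\alpha-1)F_\alpha$. We also have $P(v_\alpha\circ h_\alpha)=0$, because $v_\alpha\circ h_\alpha$ is the difference of a function and its translate by $h_\alpha^{-1}\alpha$. Consequently
$$Pf=\kappa|G|,\qquad\sum_{g\in G}f\circ g=|G|\,1_{D'}.\tag{3.1}$$
The $v_\alpha$ are supported in $B$ and are $O(1/r)$. So $f\ge\frac12$ on $D'$, and $f=0$ elsewhere.

*The graph.* Take the vertex sets $(\mathbb R^n/L)\times\{1,\dots,\kappa\}$ and $D'/G$, with Lebesgue measure on fundamental domains, normalized. For $\xi\in D'$, join $(\xi+L,j)$ to $G\xi$ with weight $f(\xi)/(\kappa|G|)$. By (3.1) the weights sum to $1$ at each vertex.

The edges are implemented by the countable amenable group $M\rtimes G$, where $M=\sum_ggL$. Hence this is a hyperfinite graphing [8]. We discard the null set on which the group does not act freely.

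*One end.* Fix $\xi$. The $G$-orbits that can lie in its component correspond bijectively to $Z=\{x\in M:\xi+x\in D'\}$. Two of them have a common neighbour exactly when their difference lies in some $gL$. Only finitely many such differences occur, so the word distance of $M$ is bounded on $Z$ by a multiple of the graph distance.

Conversely, one step in $L$ brings any point within bounded distance of the centre of $B$. Write the difference of two such points as a shortest word in the $\pm gb_i$. The Steinitz lemma orders it so that the path stays in $B$, once $r$ exceeds a constant independent of $G$. Thus $Z$ is connected and the two distances are comparable.

Finally, view $M$ as a lattice in $M\otimes\mathbb R$. The set $Z$ is at finite Hausdorff distance from the kernel of $M\otimes\mathbb R\to\mathbb R^n$, which has dimension at least $2$. The component is quasi-isometric to this kernel, so it has one end.

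The theorem of [6] now gives a measurable perfect matching. Let $\Omega_j$ be the set of $\xi\in D'$ for which $(\xi+L,j)$ is matched to $G\xi$. $\square$

**Corollary 3.5.** *Let $\Lambda\subset\mathbb C$ be similar to $\mathbb Z+\mathbb Z\tau$ and let $G=C_N$. If $N\in\{3,4,6\}$, assume that $\tau$ is algebraic or lies outside a certain null set. The following are equivalent.*

*i) The pair $(\Lambda,C_N)$ is not crystallographic.*

*ii) For some radial $D$, some $\mathcal D(\Phi)$ is a Riesz basis of $PW_D$.*

*iii) For every radial $D$ and all large $\kappa$, there are $\kappa$ generators and a dilate of $\Lambda$ giving an orthonormal basis of $PW_D$.*

*When they hold, one generator suffices for a given $D$ if $N$ is replaced by any sufficiently large multiple.*

*Proof.* Clearly iii) implies ii), and ii) implies i) by Proposition 2.3. It remains to show that i) makes $(L,C_N)$ Diophantine. A planar lattice is similar to its dual, so take $L=\mathbb Z+\mathbb Z\tau$. Put $\zeta=e^{2\pi i/N}$.

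If $N\notin\{1,2,3,4,6\}$, apply Lemma 3.2 with $\eta=\zeta+\bar\zeta$, $v_1=1$ and $v_2=\zeta$.

Otherwise i) forces $N\in\{3,4,6\}$ and $\tau\notin\mathbb Q(\zeta)$, so the rank is $4$. The inequality
$$|q\tau-p|\ge c|q|^{-5/4}\qquad(p,q\in\mathbb Z[\zeta],\ q\neq0)$$
holds for almost every $\tau$ by Borel–Cantelli. It holds for algebraic $\tau\notin\mathbb Q(\zeta)$ by Roth's theorem over $\mathbb Q(\zeta)$ [5, Chapter 6].

The lattice $\{y:\operatorname{Re}y\in\mathbb Z,\ \operatorname{Re}(y\zeta)\in\mathbb Z\}$ has the form $y_0\mathbb Z[\zeta]$. If $\varepsilon=\max_\alpha\|k\cdot\alpha\|$ is small, then $\bar k=y_0q+O(\varepsilon)$ and $\bar k\tau=y_0p+O(\varepsilon)$, with $0<|q|\le C|k|$. Hence $\varepsilon\ge c|k|^{-5/4}$, and $5/4<4/3$. $\square$

**Corollary 3.6.** *For every $n\ge2$, every dataset and every $\nu>0$, the bound of Proposition 2.2 is attained by an orthonormal dictionary of density $\nu$ with one generator and a cyclic group $G$.*

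*Proof.* Let $L=\sqrt2\,\mathbb Z\times\mathbb Z^{n-1}$. Let $H$ be generated by the cyclic shift of coordinates, with a sign chosen to make its determinant $1$. Then $\sum_hhL=\mathbb Z[\sqrt2]^n$. Since $H$ is cyclic and lies in a maximal torus of $SO(n)$, it lies in arbitrarily large finite cyclic groups. Apply Lemma 3.2, Theorem 3.4 and Lemma 2.1 to $D_\nu$. $\square$

## 4. Integer flows with small boundary

The tiles of Theorem 3.4 are merely measurable, so they give no rate of decay. From now on $n=2$. For $0<\sigma<1$ define
$$\omega(u,\delta)=\int\operatorname*{ess\,osc}_{B(x,\delta)}u\ dx,\qquad[u]=\sup_{0<\delta\le1}\delta^{-\sigma}\omega(u,\delta).$$
A bounded, compactly supported function is *$\sigma$-regular* if $[u]<\infty$. A set is $\sigma$-regular if its indicator is.

These sets include bounded convex sets and the nonzero level sets of integer-valued $\sigma$-regular functions. They are stable under finite unions, differences and invertible affine maps. Each agrees almost everywhere with an open set whose boundary has upper box dimension at most $2-\sigma$. Moreover $\|1_\Omega-T_h1_\Omega\|_2^2\le C|h|^\sigma$, so
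$$\Omega\text{ is }\sigma\text{-regular}\ \Longrightarrow\ 1_\Omega\in H^s\text{ for all }s<\sigma/2.\tag{4.1}$$

Let $Q=[0,1)^2$. Call $1_K-1_{K'}$ *elementary* if $K,K'\subset Q$ are convex and have equal area.

**Lemma 4.1.** *If $K_1,\dots,K_J\subset Q$ are convex, $z\in\mathbb Z$, and $z1_Q+\sum\pm1_{K_j}$ has integral zero, then it is a sum of at most $2J$ elementary functions.*

*Proof.* For $s\in\mathbb R$ put $I(s)=\lfloor s\rfloor1_Q+1_{[0,\{s\})\times[0,1)}$. The function $I(s+|K|)-I(s)$ is the indicator of a union of at most two vertical strips. It differs from $1_K$ by two elementary functions, as one sees by cutting $K$ into two convex parts with the areas of the strips. Replace each $1_{K_j}$ in this way, choosing the values of $s$ so that the sum telescopes to $I(-z)=-z1_Q$. $\square$

Let $\eta$ be a real algebraic integer of degree $m\ge3$, and let $\mathcal B=\{\eta^je_i:0\le j<m,\ i=1,2\}$.

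**Proposition 4.2.** *Let $\sigma<1-\frac1{m-1}$. There are a constant $A$ and a square $Q^*$ such that every elementary function equals $\sum_{\beta\in\mathcal B}(T_\beta-1)F_\beta$, where the $F_\beta$ are integer-valued, $\sigma$-regular, bounded by $A$ and supported in $Q^*$.*

*Proof.* We allow a remainder and then make it tend to zero. For a family $F=(F_0,(F_\beta))$ of integer-valued functions put
$$\partial F=F_0+\sum_\beta(T_\beta-1)F_\beta .$$
Norms of families are sums over components. Fix a large square $Q^*=[-b,b]^2$. We will choose a large $R$, and then $A$ and $A'$. Below, $C$ is independent of all three, $C_R$ may depend on $R$, $\theta=\theta_R$, and $u^\theta=u(\cdot/\theta)$.

We claim that for each $k\ge0$, every elementary $e$ equals $\partial F$ for some $F$ supported in $Q^*$ with
$$\|F\|_\infty\le A,\qquad[F]\le A',\qquad\|F_0\|_1\le2^{1-k}.\tag{4.2}$$
For $k=0$ take $F_0=e$. Assume the claim for $k$, and let $e$ be elementary.

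*Cutting.* Cut $e$ along the grid $\theta\mathbb Z^2\subset\mathbb Z[\eta]^2$ and translate all the parts to $\theta Q$. By (2.1),
$$e=\partial F'+E^\theta,\qquad F_0'=0,\qquad\|F'\|_\infty+[F']\le C_R .$$
Only $C/\theta$ grid squares meet the boundary of a convex set. So Lemma 4.1 shows that $E$ is a sum of $J\le C/\theta$ elementary functions. By induction $E=\partial F$, where $F$ satisfies (4.2) with all three bounds multiplied by $J$.

*Spreading.* List $S_R\times S_R$ as $s_0,\dots,s_{q-1}$. These points are $\theta$-separated and $q\ge c\theta^{-2}$. Define, componentwise,
$$F^{(i)}=\lfloor(F+i)/q\rfloor\qquad(0\le i<q).$$
These are nondecreasing functions of $F$ that vanish with $F$, and their sum is $F$. Hence their $L^1$ norms add up to that of $F$, and so do their moduli $\omega(\cdot,\delta)$. Each component of $F^{(i)}$ is within $1$ of that of $F/q$, so $E_i=\partial F^{(i)}$ satisfies $|E_i|\le|E|/q+C\le C_R$.

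With $\widetilde F=\sum_iT_{s_i}(F^{(i)})^\theta$ we have
$$E^\theta=\sum_i(1-T_{s_i})E_i^\theta+\widetilde F_0+\sum_\beta(T_{\theta\beta}-1)\widetilde F_\beta .$$
Expand each $s_i$ and each $\theta\beta$ as a word of length at most $CR$ with bounded partial sums, and apply (2.1). This gives $e=\partial F''$ with $F_0''=\widetilde F_0$. The bound on the partial sums is independent of $R$ and $b$. So $F''$ is supported in $Q^*$ if $b$ was chosen large and $\theta b$ is small.

*Estimates.* At most $C$ terms of $\widetilde F$ are nonzero at any point, so $\|\widetilde F\|_\infty\le C(JA/q+1)$. Therefore
$$\|F''\|_\infty\le CR\theta A+C_R,\qquad\|F_0''\|_1\le\theta^2J\,2^{1-k}\le C\theta\,2^{1-k}.$$
For $\delta\le\theta$ we use $\omega(u^\theta,\delta)=\theta^2\omega(u,\delta/\theta)$ and the additivity noted above:
$$\omega(F'',\delta)\le C_R\delta^\sigma+CR\,\theta^2JA'(\delta/\theta)^\sigma\le(C_R+CR\theta^{1-\sigma}A')\delta^\sigma .$$
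For $\theta<\delta\le1$ we simply have $\omega(F'',\delta)\le C\|F''\|_\infty\theta^{-\sigma}\delta^\sigma$.

By (2.3) and the assumption on $\sigma$, we can fix $R$ with $CR\theta^{1-\sigma}\le\frac12$. Taking $A$ large, and then $A'$ large, gives (4.2) for $k+1$.

The families obtained as $k\to\infty$ are precompact in $L^1$, so a subsequence converges almost everywhere. The limit is integer-valued and has $F_0=0$. It satisfies $[F]\le A'$ by Fatou's lemma. $\square$

Call a bounded set *basic* if it is the difference of two convex sets. Cutting a basic set by a line gives basic sets. The point of the next statement is that $\mathcal T$ does not depend on $\theta$.

**Corollary 4.3.** *Let $p\ge13$ be prime, $\zeta=e^{2\pi i/p}$, $\sigma<1-\frac2{p-3}$ and $U=\{|z|<1/200\}$. There are a finite set $\mathcal T\subset\mathbb Z[\zeta]$ and $c>0$ such that, for arbitrarily small $\theta$, the disc $U$ contains at least $c\theta^{-8/5}$ disjoint discs $Q_j$ of radius $\theta$ with the following property.*

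*Let $E_j^\pm\subset Q_j$ be basic sets with $|E_j^+|=|E_j^-|$, and put $E^\pm=\bigcup_jE_j^\pm$. Then there are disjoint $\sigma$-regular sets $A_t\subset U\setminus E^-$ such that*
$$1_{E^+}-1_{E^-}=\sum_{t\in\mathcal T}(1_{A_t}-1_{A_t+t}).\tag{4.3}$$

*Proof.* Take $\eta=\zeta+\bar\zeta$, of degree $m=(p-1)/2\ge6$. It suffices to prove the statement with $\mathbb Z[\eta]^2$, some fixed square, and squares of side $\theta$ in place of $\mathbb Z[\zeta]$, $U$ and the discs. Indeed, we can then apply the map $(x,y)\mapsto\lambda(x+y\zeta)$ with a small nonzero $\lambda\in\mathbb Z[\eta]$.

Let $\theta=\theta_R$, and consider two basic subsets of $\theta Q$ of equal area. By Lemma 4.1 and Proposition 4.2, the difference of their indicators is $\sum_\beta(T_{\theta\beta}-1)F_\beta^\theta$ with $|F_\beta|\le8A$. Expand $\theta\beta$ as a shortest word with bounded partial sums. These partial sums are distinct, hence $c\theta$-separated by (2.2).

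So (2.1) rewrites the difference as $\sum_\beta(T_\beta-1)F'_\beta$, with $|F'_\beta|$ bounded independently of $\theta$. The supports lie in a set $Z_\theta\supset\theta Q$ that does not depend on the two basic sets. It consists of at most $CR$ squares of side $C\theta$, all inside a fixed square.

Choose points $x_j\in Q$ greedily so that the sets $x_j+Z_\theta$ are disjoint. Each choice excludes area at most $CR^2\theta^2$, so we get at least $c\theta^{-2+2/(m-1)}\ge c\theta^{-8/5}$ points. Put $Q_j=x_j+\theta Q$.

The flows for different $j$ have disjoint supports, so their sum has the same bound. Splitting it into level sets gives
$$e:=1_{E^+}-1_{E^-}=\sum_{i=1}^I(1_{V_i}-1_{V_i+\beta_i}).$$
Here $I$ and $\beta_i\in\pm\mathcal B$ are fixed, and all the sets are $\sigma$-regular and lie in a fixed square $Q'$. Equivalently,
$$1_{\{e>0\}}+\sum_{i\ge1}1_{V_i+\beta_i}=1_{\{e<0\}}+\sum_{k\ge1}1_{V_k}.$$

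Give the first term on each side the index $0$. At each point, pair the nonzero terms of the two sides in order. Let $C_{ik}$ be the set where the $i$-th left term is paired with the $k$-th right term. Fix $s_0=0,s_1,\dots,s_I\in\mathbb Z^2$ with the squares $Q'+s_i$ disjoint, and put $\beta_0=0$.

The sets $C_{ik}+s_i-\beta_i$ partition $\{e>0\}\cup\bigcup_i(V_i+s_i)$. Their translates $C_{ik}+s_k$ partition $\{e<0\}\cup\bigcup_k(V_k+s_k)$. This proves (4.3) with $\mathcal T=\{s_k-s_i+\beta_i\}$. $\square$

## 5. Solution with one localized generator

**Theorem 5.1.** *Let $p\ge13$ be prime, let $0<\sigma<1-\frac2{p-3}$, and let $D$ be a disc centred at the origin. For every sufficiently large odd multiple $N$ of $p$, there are a lattice $L$ and a $\sigma$-regular $L$-tile $\Omega=-\Omega$ whose rotations by $C_N$ partition $D$.*

*Consequently $PW_D$ has an orthonormal basis $\{\mathsf R_gT_\lambda\phi:g\in C_N,\ \lambda\in L^*\}$, where $\phi$ is real and even, and $\int|x|^{2s}|\phi|^2<\infty$ for $0\le s<\sigma/2$.*

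The second part follows from the first by Lemma 2.1 and (4.1). Taking $p$ large gives every $s<1/2$, which is sharp by Proposition 2.3.

We start from an exact solution for a regular polygon and insert chains of small discs that realize the translations of Corollary 4.3 exactly. This creates new errors. We cancel most of them by approximate transport, and the chains absorb the rest.

### 5.1 A polygonal model

Identify the plane with $\mathbb C$ and put $w=2\tan\frac\pi{2N}$. Define
$$\Delta=\{x+iy:0<x<1,\ |y|<xw/2\},\qquad L=\mathbb Z(1+iw/2)+\mathbb Z\,iw .$$
The triangle $\Delta$ is a fundamental domain for $\Gamma=\{z\mapsto\pm z+\ell:\ell\in L\}$. Its images under $G=C_{2N}$ tile a regular $2N$-gon. After a dilation, $D$ has the same area as this polygon. Its radius then lies between $1$ and $\sec\frac\pi{2N}$.

For $u$ supported in $D$ set
$$Xu=\sum_{\gamma\in\Gamma}u\circ\gamma,\qquad Yu=\sum_{g\in G}u\circ g .$$
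It is enough to find a nonnegative, integer-valued, $\sigma$-regular $u$ with
$$Xu=1,\qquad Yu=1_D.\tag{5.1}$$
Indeed $u$ is then the indicator of a set $W$, and $\Omega=W\cup(-W)$ works because $C_{2N}=\pm C_N$ for odd $N$.

Implied constants below are independent of $N$. A set is *at modulus $\rho$* if $|z|=\rho+O(w)$ on it. It is *at abscissa $a$* if $\operatorname{Re}z=a+O(w)$ on it.

Let $B$ be a basic set of diameter at most $w/100$, at a fixed modulus $\rho\in(\frac18,1)$. Cut it along the sides of the triangles $g\Delta$ and rotate the parts into $\Delta$. They do not overlap, and they form a set $B^Y\subset\Delta\cap D$ at modulus $\rho$ with $Y1_{B^Y}=Y1_B$.

If $B$ is also at a fixed abscissa $\pm x$ with $0<x<\frac12$, the same operation with $\Gamma$ gives $B^X\subset\Delta\cap D$ with $X1_{B^X}=X1_B$. Its parts are at modulus $x$ or $1-x$. Both $B^X$ and $B^Y$ consist of a bounded number of basic sets.

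**Lemma 5.2.** *Fix an irrational $a\in(0,\frac12)$, $\rho\in(a,1]$, $\varepsilon>0$ and $k\in\mathbb N$. The following holds for large $N$. Let $z$ be at modulus $\rho$, let $z'$ be at abscissa $a$, and let $k$ points be given. Then there are $g,g'\in G$ and $\ell,\ell'\in iw\mathbb Z$ such that:*

*i) the point $z_1=gz+\ell$ satisfies $a<\operatorname{Re}z_1<a+\varepsilon$ and $|\operatorname{Im}z_1|\le\varepsilon w$, and is at distance at least $w$ from the given points;*

*ii) $|g'z_1+\ell'-z'|\le\varepsilon w$;*

*iii) $|g'g-(a+i\sqrt{\rho^2-a^2})/z|\le\varepsilon$.*

*Proof.* Choose $J$ such that $0,a,\dots,Ja$ are $\varepsilon/4$-dense modulo $1$. Choose $b>0$ small in terms of $a,\rho,\varepsilon,J$. For $0\le j\le J$ and bounded $\xi$,
$$e^{i\pi j/N}\xi=\xi+jw(-\operatorname{Im}\xi+i\operatorname{Re}\xi)+O(w^2).\tag{5.2}$$

Take $\xi\in Gz$ in the upper half-plane with $\operatorname{Re}\xi\in[a+b^2,a+2b^2]$. We may require $\operatorname{Re}\xi$ to be more than $(2J+1)w$ from the real parts of the given points. By (5.2), some $j\le J$ brings the imaginary part within $\varepsilon w$ of $w\mathbb Z$. Translating by a multiple of $iw$ gives a point $z_1$ satisfying i), with $a+b^2/2\le|z_1|\le a+3b^2$.

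The circle of radius $|z_1|$ meets the vertical line through $z'$ at a height in $(0,2b]$. So some $\xi'\in Gz_1$ has $|\operatorname{Im}\xi'|\le3b$ and $|\operatorname{Re}(\xi'-z')|\le3bw$. By (5.2), some $j\le J$ brings its imaginary part within $\varepsilon w/2$ of $\operatorname{Im}z'+w\mathbb Z$, while its real part changes by at most $4bJw$. This gives ii).

Finally, $g'=1+O(b)$ and $gz=a+i\sqrt{\rho^2-a^2}+O(b)$ for large $N$, which gives iii). $\square$

Let $\gamma(\xi)=g'(g\xi+\ell)+\ell'$, and let $S\subset D$ lie within distance $2\delta w$ of $z$, where $2\delta+\varepsilon<a/4$. To *transfer* $S$ means to add
$$1_{gS}-1_{gS+\ell}+1_{g'(gS+\ell)}$$
to $u$. This adds $Y1_S$ to $Yu$ and $X1_{\gamma S}$ to $Xu$. By i), the subtracted set lies in $\Delta\cap D$. Also by i), any bounded number of transfers can be made to subtract disjoint sets.

### 5.2 Proof of Theorem 5.1

We record the defect in (5.1) by two lists of basic sets of diameter $O(w)$, the *holes* $S'$ and the *sources* $S$:
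$$1-Xu=\sum X1_{S'},\qquad1_D-Yu=\sum Y1_S .$$
Since $|\Delta|=|D|/2N$, the two lists have the same total area. By cutting along lines we can arrange them in pairs of equal area, with no more pairs than there were sets. A hole may always be replaced by a $\Gamma$-image.

Start with $u=1_{\Delta\cap D}$. There is one hole, $\Delta\setminus D$. There is one source, $D\cap\{\operatorname{Re}z>1\}$, at modulus $1$. Take $U$ and $\mathcal T$ from Corollary 4.3.

**Step 1: inserting the chains.** For each $t=\sum_{h\in C_p}n_hh\in\mathcal T$ we construct a path
$$z_k=z_{k-1}+g_k\ell_k\qquad(1\le k\le2p+1),\qquad g_k\in G,\quad\ell_k\in iw\mathbb Z .$$
All the paths start at the same point $z_0$. The parameters of the path are a unit complex number $\omega_t$ and positive numbers $s_1,\dots,s_{p+1}$ with sum less than $\frac18$.

Take $g_1=\omega_t+O(w)$, let $g_2,\dots,g_p$ list $C_p\setminus\{1\}$, and put $g_{p+1}=1$ and $g_{p+1+k}=g_k$. Set $\ell_k=iw\lfloor s_k/w\rfloor$ for $k\le p+1$, and
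$$\ell_{p+2}=-\ell_1,\qquad\ell_{p+1+k}=-\ell_k+iw\,n_{g_k}\quad(2\le k\le p).$$
Then
$$z_{2p+1}\in z_0+iwt+L.\tag{5.3}$$

Suppose first that $z_0=i/4$. Consider $|z_0|$ and the limits as $w\to0$ of the numbers $|z_k|$ and $|\operatorname{Re}(g_k^{-1}z_k)|$, for all $k\ge1$ and all $t$. For generic parameters these numbers are positive and pairwise distinct.

To see this, note that their squares are nonzero real analytic functions of the parameters. Two numbers of the same kind depend on different sets of variables, because $g_1,\dots,g_{p+1}$ are pairwise nonparallel. A modulus differs from a real part already when all $s_k=0$, because $g_k\ne\pm i$.

Fix such parameters. Choose an irrational $a_0>0$ so small that, for $z_0=a_0+i/4$, these numbers are still distinct and lie in $(2a_0,\frac12)$. Move $z_0$ by $O(w)$ so that $\operatorname{Im}z_0\in w/2+w\mathbb Z$.

Let $B$ range over the *port* $B_0=z_0+iwU$ and the discs $B_{t,k}=g_k^{-1}(z_k+iwU)$. For each of them add
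$$1_B-1_{B^X}-1_{B^Y}$$
to $u$. The parts of $B^Y$ become holes, and the parts of $B^X$ become sources. The choice of $\operatorname{Im}z_0$ makes $B_0^X$ a single disc at modulus $1-a_0$.

The sets $B^X$ and $B^Y$ occupy distinct moduli, so they are disjoint for large $N$. All sources are at moduli greater than $2a_0$.

**Step 2: moving the holes.** Cut the holes into a bounded number of basic sets of diameter at most $w/100$. Assign to them distinct irrational numbers $a_i\in(0,a_0)$, from a list fixed independently of $N$.

The $i$-th hole has a $\Gamma$-image $B$ at modulus $1-a_i$. To find it, bring the real part into $[-\frac12,\frac12]$ up to $O(w)$, and then slide by multiples of $iw$. Add $1_B-1_{B^Y}$ to $u$. This replaces the hole by the parts of $B^Y$, which have $\Gamma$-images at abscissa $a_i$.

The sets subtracted here lie at the new moduli $1-a_i$, so they are disjoint from each other and from those of Step 1. Every hole now has an irrational abscissa smaller than the modulus of every source.

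**Step 3: cancelling most of the defect.** The number of holes and sources is bounded independently of $N$. Pair them by equal area. Take a small $\theta$ as in Corollary 4.3, to be fixed below, and put $\delta=\sqrt\theta$ and $\varepsilon=\theta/10$.

Consider a source $S$ at modulus $\rho$, paired with a hole $S'$ at abscissa $a$. Cover $S$ by a square grid of side $\delta w$. Cover $S'$ by the same grid rotated through the argument of $(a+i\sqrt{\rho^2-a^2})/z$, for some $z\in S$. Only $O(1/\delta)$ squares meet the boundary of either set. So we can pair squares inside $S$ with squares inside $S'$, leaving $O(1/\delta)$ squares that are unpaired or only partly covered.

Shrink each paired source square by the factor $1-\delta$ about its centre. Transfer it, applying Lemma 5.2 to the two centres. By ii) and iii), its image lies inside the partner square and covers all points farther than $\theta w$ from the boundary.

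The remaining defect consists of $O(\delta^{-1})$ basic subsets of squares and $O(\delta^{-2})$ frames of width at most $\theta w$. A grid of side $\theta w/4$ cuts these into
$$O(\delta^{-1}\cdot\delta^{-2})+O(\delta^{-2}\cdot\delta^{-1})=O(\theta^{-3/2})$$
basic sets of diameter at most $\theta w/2$. Pair them again by equal area, as $(S_j,S_j')$.

The implied constant does not depend on $\theta$ or $N$. Since $3/2<8/5$, we can fix $\theta$ so that there are fewer pairs than discs $Q_j$ in Corollary 4.3, and so that $2\delta+\varepsilon<\min_ia_i/4$. The number of transfers in this step and the next is then bounded independently of $N$, and we take $N$ large.

**Step 4: collecting the remainder in the port.** For $A\subset\mathbb C$ write $\widetilde A=z_0+iwA$. The port is at abscissa $a_0$ and at a modulus greater than $2a_0$, so Lemma 5.2 applies both towards it and away from it.

Transfer $S_j$, aiming one of its points at the centre of $\widetilde Q_j$. Its image is $\widetilde E_j^+$ for a basic set $E_j^+\subset Q_j$.

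Next apply Lemma 5.2 from the centre of $\widetilde Q_j$ to a point of $S_j'$. The resulting motion $\gamma$ satisfies $\gamma^{-1}S_j'=\widetilde E_j^-$ for a basic set $E_j^-\subset Q_j$. Subtract $1_{\widetilde E_j^-}$ from $u$ and transfer this set.

We have $|E_j^+|=|E_j^-|$, and now
$$Yu=1_D,\qquad Xu=1+X(1_{\widetilde E^+}-1_{\widetilde E^-}).\tag{5.4}$$
All sets subtracted by transfers lie at moduli below $2a_0$. They are therefore disjoint from those of Steps 1 and 2.

**Step 5: absorbing the remainder.** Take the sets $A_t$ of (4.3). For each $t$, with its path $z_k$ and $A=iwA_t$, add to $u$ the function
$$-1_{z_0+A}+\sum_{k=1}^{2p+1}\Big(1_{g_k^{-1}(z_{k-1}+A)}-1_{g_k^{-1}(z_k+A)}\Big)+1_{z_{2p+1}+A}.$$
Up to rotation, each set $z_k+A$ occurs once with each sign, so $Yu$ is unchanged. The two sets in each bracket differ by $\ell_k\in L$. Hence, by (5.3), $Xu$ changes by $X(1_{z_0+A+iwt}-1_{z_0+A})$. Summing over $t$ and using (4.3) and (5.4), we obtain (5.1).

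It remains to check that $u\ge0$. The sets subtracted during the construction are of three kinds:

* pairwise disjoint subsets of the initial set $\Delta\cap D$;
* the pairwise disjoint subsets $\widetilde E^-$ and $\widetilde A_t$ of the port, which was added in Step 1;
* one subset of each disc $B_{t,k}$, also added in Step 1.

So $u\ge0$. Finally, $u$ is a finite integer combination of indicators of basic sets and of rigid images of the $A_t$. It is therefore $\sigma$-regular. $\square$

**Remark 5.3.** These are existence results for continuous images, and we have not estimated the smallest admissible $N$. The lattice of Theorem 5.1 is a thin rhombic lattice depending on $N$. For the square lattice, for unions of shells, and in dimension $n\ge3$, Section 3 gives one generator but no rate of decay.
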